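# The Power Cost of Distributed Subspace Tracking over a Coherent Gaussian Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the transmit power that a wireless network needs to estimate a one-dimensional signal subspace at the centralized rate. Each of $N$ full-duplex nodes on a grid in the unit square observes one entry of a Gaussian signal with a fixed, delocalized spike. The nodes share a real Gaussian channel with equal phases and path-loss exponent at most two. It is shown that total power $\Theta(\log N/N)$ is necessary and sufficient to come within a constant factor of the centralized error. The lower bound holds for all nonlinear, interactive schemes, whatever their bandwidth and block length. A linear scheme attains it with $\lceil\log_4N\rceil$ bands and one round of communication per measurement. For equal channel gains and total power at least $1/N$, the tradeoff among power, bandwidth and error is determined up to constants. In that case logarithmic bandwidth is also necessary at the optimal power.**

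## I. INTRODUCTION

Many array-processing tasks start from an estimate of the principal eigenvector $v$ of a covariance matrix. When the entries of each signal $s_t$ arrive at different nodes, iterations such as Oja's rule [3] require the network to compute an inner product with $s_t$ for every $t$. Li, Scaglione and Manton [4] compute it by gossip. Nokleby and Bajwa [1] use hierarchical averaging [2], and show that $O(\log N)$ power and bandwidth suffice to match centralized Oja on a single timescale.

In this paper, we ask what the task itself costs. The analysis in [1], [2] uses a protocol model, in which a link exists only above a signal-to-noise threshold. In free space, that model forces $\Omega(1)$ energy per average [2]. A Gaussian channel has no such threshold: signals too weak to decode still add up, and nodes may process them in any way. A lower bound must therefore cover all interactive codes on a network with cycles, including those that never compute an inner product.

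The closest earlier results concern coherent relaying. Repeated beamforming was developed in [5], [6], and Haddad and Lévêque [6] match a cut-set bound for broadcasting up to an arbitrarily small power of $N$. In our setting their argument limits a typical node to $O(NP)$ nats per slot at total power $P$, which asks only for $P$ of order $1/N$. Tight results are known for acyclic networks such as the Gaussian sensor network [7] and the diamond network [8], and additive improvements of the cut-set bound appear in [9]. Lower bounds for estimating covariances from split features [10], [11] assume noiseless links.

In contrast to these works, we determine the order of the optimal error over all schemes on the noisy network. In the model of Section II, for $P\ge 1/N$ and at least $\lceil\log_4N\rceil$ bands, decentralization multiplies the asymptotic error by
$$\Theta\big(\max\{1,\ \log N/(NP)\}\big).$$
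The factor $\log N$ is the cost of amplifying a signal whose per-node strength starts at $1/N$. The main result is that coding cannot avoid this cost. To prove it, we show that, given a small amount of side information, every code obeys an approximately linear and approximately triangular feedback equation. A determinant argument then charges order $\log N$ units of energy for each amplified dimension.

## II. PRELIMINARIES

### A. System Model and Problem Formulation

The nodes occupy the points $\{0,\dots,\sqrt N-1\}^2/\sqrt N$. In slot $t=1,\dots,T$, node $n$ measures the $n$th entry of
$$s_t=\sqrt\lambda\,z_tv+w_t ,$$
where the $z_t\sim\mathcal N(0,1)$ and $w_t\sim\mathcal N(0,I_N)$ are independent. The constant $\lambda>0$ is known. The vector $v$ is an unknown element of
$$\mathcal V=\{v\in\mathbb R^N:\ |v|=1,\ \max_n|v(n)|\le 2/\sqrt N\}.$$

Each slot also offers $B\ge1$ bands. In band $b$, node $n$ sends $a_n(t,b)\in\mathbb R$ and receives
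$$\sum_{m\ne n}r_{mn}^{-\alpha/2}a_m(t,b)+\mathcal N(0,1).$$
The noises are independent, $r_{mn}$ is the distance between the nodes, and $0\le\alpha\le2$. These are equal-phase path-loss gains, as in [2]. Free space is $\alpha=2$, and $\alpha=0$ gives equal gains.

In a *scheme*, each transmitted symbol is a measurable function of the sender's earlier observations and of a shared random seed. We require $\sum_{n,t,b}\mathbb E\,a_n(t,b)^2\le PT$ for every $v\in\mathcal V$. At the end, node $n$ outputs $\hat v(n)$. Define
$$\mathrm{Err}=\sup_{v\in\mathcal V}\mathbb E\min_\pm|\hat v\pm v|^2,\qquad K(P,B)=\limsup_{T\to\infty}\,T\inf_{\text{schemes}}\mathrm{Err}.$$
The benchmark is the scaled error $K_{\rm cen}=(N-1)(1+\lambda)/\lambda^2$ of centralized principal component analysis [12].

Throughout, $N$ exceeds a threshold depending only on $\lambda$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ also depend only on $\lambda$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

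### B. Review of Gaussian Tools

If a law $\pi$ has mean $m$ and covariance eigenvalues $t_i$, then the maximum-entropy property of the Gaussian gives
$$2\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,I))\ge|m|^2+\textstyle\sum_i(t_i-1-\log t_i).\tag{1}$$
We also use the Donsker–Varadhan inequality $\mathbb E_\pi h\le \mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^h$.

Next, let $h$ be a vector-valued function with second moment $\|h\|^2$ under $\mathcal N(0,\sigma^2I)$. Let $\bar h+M\xi$ be its best affine approximation under that law. For $t=x\sigma^2$ with $x\le1/2$, put $h_t(\xi)=\mathbb E\,h(\xi+\sqrt{\sigma^2-t}\,W)$, where $W$ is standard Gaussian, and let $\xi\sim\mathcal N(0,tI)$. Passing from $h$ to $h_t$ multiplies the squared norm of the degree-$j$ Hermite component by $x^j$. Hence
$$\begin{aligned}&\sigma^2\|M\|_F^2\le\|h\|^2,\qquad \mathbb E|h_t(\xi)|^2\le\|h\|^2,\qquad \mathbb E|h_t(\xi)-\bar h|^2\le x\|h\|^2,\\&\mathbb E|h_t(\xi)-\bar h-M\xi|^2\le x^2\|h\|^2,\qquad \mathbb E\|\nabla h_t(\xi)-M\|_F^2\le 2x\|h\|^2/\sigma^2 .\end{aligned}\tag{2}$$

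### C. The Channel Matrix

Let $H_{mn}=r_{mn}^{-\alpha/2}/N$ for $m\neq n$, let $H_{nn}=0$, and put $\ell_n=\sum_mH_{mn}^2$.

*Lemma 1:*

(a) $\ell_n\lesssim\log N/N$.

(b) $H=\sum_{j\ge1}\mu_j\phi_j\phi_j^\top$, where $|\mu_j|\lesssim j^{-1/2}$, $\|\phi_j\|_\infty\lesssim N^{-1/2}$ and $\sum_j\phi_j\phi_j^\top=I$.

(c) The top eigenvalue $\mu$ and unit eigenvector $u$ of $H$ satisfy $\mu\asymp1$ and $u(n)\asymp N^{-1/2}$. All other eigenvalues have modulus at most $\varrho\mu$, for a constant $\varrho<1$.

*Proof:* Part (a) follows by summing $r^{-2}$ over the grid.

For (b), split $|x|^{-\alpha/2}$ by a smooth radial partition of unity into pieces supported on $2^{-i-1}\le|x|\le2^{-i+1}$, for $-1\le i\le\log_2\sqrt N+1$. Piece $i$ is $O(2^i)$, has second derivatives $O(8^i)$, and covers $O(N4^{-i})$ lattice points.

Embed the grid in a discrete torus of side 16. Then $H$ is a principal submatrix of a symmetric convolution matrix. At integer frequency $\xi$, piece $i$ contributes $O(2^{-i})$ to the eigenvalue. Two summations by parts also bound this contribution by $O(2^i/|\xi|^2)$. Summing over $i$ gives $O(1/(1+|\xi|))$. Now order the real Fourier basis by $|\xi|$ and restrict it to the grid.

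For (c), all row sums are $\asymp1$, so $\mu\asymp1$. The kernel is bounded in $L^{4/3}$ for the counting measure divided by $N$. By Young's inequality, $H$ is bounded from $L^2$ to $L^4$ and from $L^4$ to $L^\infty$. Thus $\|u\|_\infty\lesssim N^{-1/2}$, and so $\|u\|_1\gtrsim\sqrt N$. Since $H_{mn}\gtrsim1/N$ off the diagonal, $u(n)\gtrsim N^{-1/2}$. Finally, the stochastic matrix $H_{nm}u(m)/(\mu u(n))$ has off-diagonal entries $\gtrsim1/N$, so Dobrushin's contraction bound gives the gap. ∎

## III. AMPLIFIED SUBSPACE TRACKING

The scheme applies repeated beamforming [5], [6] to the inner product needed by Oja's rule. Suppose that the nodes share a vector $q\in\mathcal V$ close to $\pm v$. A signal $s$ is processed in $k$ rounds, with gains $g_0$ and $g$. In round 1, node $n$ sends $g_0q(n)s(n)/(N\mu u(n))$. In round $j+1$ it sends $g\,y_j(n)/(N\mu)$, where $y_j(n)$ is what it received in round $j$. With $\bar H=H/\mu$,
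$$y_1=g_0\bar H\,\mathrm{diag}(q/u)\,s+\text{noise},\qquad y_{j+1}=g\bar Hy_j+\text{noise}.$$
Node $n$ then forms
$$\hat y(n)=\frac{y_k(n)}{g_0g^{k-1}u(n)}=q_n^\top s+\nu_n .$$
Here $q_n$ is a known vector, and $\nu_n$ is Gaussian noise of known variance, independent of $s$. The node estimates $v(n)$ by correlating $\hat y(n)$ with $s(n)$. Each signal occupies one band for $k$ slots, so $k$ bands keep pace with the measurements.

*Theorem 1:* Let $P\ge1/N$.

(a) If $B\ge\lceil\log_4N\rceil$, then $K(P,B)\lesssim K_{\rm cen}\max\{1,\log N/(NP)\}$. If also $P\ge C\log N/N$ for a suitable constant $C$, then $K(P,B)\le(1+o(1))K_{\rm cen}$ as $N\to\infty$.

(b) If $\alpha=0$, then for every $B$,
$$K(P,B)\lesssim K_{\rm cen}\max\Big\{1,\frac{\log N}{B\log(1+NP/B)}\Big\}.$$

*Proof:* To obtain $q$, the nodes take turns sending their first $\lceil\sqrt T\rceil$ measurements uncoded to node 1. That node forms an unbiased covariance estimate and maximizes its quadratic form over a fixed finite $1/N$-net of $\mathcal V$. It broadcasts the maximizer, repeating each bit $\lceil\sqrt T\rceil$ times.

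For fixed $N$, this stage uses $o(T)$ slots and energy. Except with probability $o(1/T)$, all nodes obtain the same $q$, with $|q^\top v|\ge1-2/N$. We clip all outputs to $[-1,1]$, so the exceptional event does not affect $K$. The energy bounds below use only $|q(n)|\le 2/\sqrt N$, and so hold on that event too. Assume without loss of generality that $q^\top v>0$.

For (a), take $g=2$, $g_0^2=\log N$ and $k=\lceil\log_4N\rceil$. By Lemma 1, for $j\ge1$,
$$|\bar H^je_n-u(n)u|\lesssim\varrho^j\sqrt{\log N/N}.$$
Consequently $|q_n-q|=o(1)$ and $\sum_{j=0}^k4^j|\bar H^je_n|^2\lesssim1$. Unrolling the recursion gives
$$\operatorname{Var}\nu_n\lesssim1/g_0^2,\qquad \sum_{j<k}\mathbb E\,y_j(n)^2\lesssim g_0^2+k .$$
One signal therefore costs total energy $O(\log N/N)$.

Put $b=q_n^\top v=1+o(1)$. Then
$$\mathbb E[s(n)\hat y(n)]=q_n(n)+\lambda b\,v(n),\qquad \mathbb E\,\hat y(n)^2=|q_n|^2+\operatorname{Var}\nu_n+\lambda b^2 .$$
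Node $n$ replaces the two expectations by averages over $T'$ processed signals and solves for $\hat b$ and $\hat v(n)$, truncating $\hat b^2$ below at $1/4$. If $\Xi$ is the error of the first average, the estimation error before clipping is $\Xi/(\lambda\hat b)+v(n)(b/\hat b-1)$. Since $|v(n)|\le2/\sqrt N$, we have, uniformly in $v$,
$$\limsup_{T'\to\infty}T'\,\mathbb E(\hat v(n)-v(n))^2\le\frac{1+\lambda+\operatorname{Var}\nu_n+o(1)}{\lambda^2}.\tag{3}$$
Processing a fraction $\min\{1,NP/(C\log N)\}$ of the signals proves (a).

For (b), take $g_0^2=g^2=\min\{N,\,4+NP/B\}$ and $k=\lceil\log N/\log g^2\rceil$. Now $|\bar H^je_n-u(n)u|\le(N-1)^{-j}$ and $g^{2(k-1)}<N\le g^{2k}$. Hence $|q_n-q|=o(1)$, $\operatorname{Var}\nu_n\lesssim1$, and each round costs $O(g^2/N)$. The network can process a fraction of the signals of order $\min\{1,\,B/k,\,NP/(kg^2)\}$. This is of order $\min\{1,\,B\log(1+NP/B)/\log N\}$, and (3) completes the proof. ∎

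## IV. OPTIMALITY AMONG ALL SCHEMES

Set $Q=NP$ if $\alpha>0$, and $Q=B\log(1+NP/B)\le NP$ if $\alpha=0$. Define
$$\eta=\min\Big\{1,\ \frac{Q}{\log N}+N^{-1/50}(1+NP)\Big\}.$$

*Theorem 2:* The following hold for every scheme and all $T$, $B$ and $P$.

(a) For every $v\in\mathcal V$, every node, and every estimate $\hat z$ of $z=(z_1,\dots,z_T)$ formed at that node, $\mathbb E|\hat z-z|^2\ge(1-O(\eta))T$.

(b) $\mathrm{Err}\gtrsim N/(N+\eta T)$.

Part (a) applies even when $v$ is known. It shows that when $P=o(\log N/N)$, no node can recover the inner products used by Oja's rule. Part (b) shows that other ways of estimating $v$ do no better. The proof occupies Sections IV-A to IV-F.

### A. Normalization and Side Information

Fix $v$, a node $n_0$ and the seed. The resulting bounds are concave in the energies, so they may be averaged over the seed afterwards.

List the $d=(B+1)T$ observations of each node chronologically and multiply them by $\sqrt2$. Split the noise at node $n$ as $U_n+D_n$, with $U_n$ and $D_n$ independent standard Gaussian vectors in $\mathbb R^d$. Node $n$ then observes $V_n+D_n$, where
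$$V_n=\theta_nz+\sum_mH_{nm}f_m+U_n,\qquad f_n=f_n(V_n+D_n).\tag{4}$$
Here $\theta=\sqrt{2\lambda}\,v$, the vector $z$ occupies the measurement coordinates, and $f_n=\sqrt2Na_n$ occupies the others. Each coordinate of $f_n$ depends only on strictly earlier coordinates of its argument. Put
$$\mathcal E_n=\mathbb E|f_n|^2,\qquad \mathcal E=\frac1N\sum_n\mathcal E_n .$$
On average over the seed, $\mathcal E\le2NPT$.

Set
$$\epsilon=N^{-1/11},\qquad\beta=\epsilon^{-1/2},\qquad\delta=\epsilon^6,\qquad\kappa=2/(2+\beta^2).$$
Independently of the network, draw a set $S$ that contains each node $n$ independently with probability $p_n$. We take $p_{n_0}=1$ and $p_n=\epsilon$ otherwise. With further independent standard Gaussians $Z^+,Z^-,Z^0$, let
$$U^\pm=U+\beta Z^\pm,\qquad\zeta=z+\beta Z^0.$$
The *public information* is
$$\mathcal P=\sigma\big(S,\ (V_n,D_n)_{n\in S},\ U^+,\ U^-,\ \zeta\big).$$
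It includes everything that node $n_0$ knows. Let $\mathcal P^-$ be the same with $U^+$ omitted. Revealing random sites and weak Gaussian observations are devices borrowed from pinning and stochastic localization [13], [14].

The residual $\tilde U=U-\kappa(U^++U^-)/2$ is independent of $U^\pm$, has covariance $(1-\kappa)I$, and satisfies
$$\tilde U/(1-\kappa)=U-(Z^++Z^-)/\beta.\tag{5}$$

Put $\phi_0=v$. Let $F$ have rows $j^{-1/4}\phi_{j-1}^\top$ for $1\le j\le\lceil\epsilon^{-4}\rceil$, and denote its columns by $F_n$. By Lemma 1,
$$H=F^\top JF+H',\qquad\|F\|,\|J\|\lesssim1,\qquad\|H'\|\lesssim\epsilon^2,\qquad|F_n|^2\lesssim\epsilon^{-2}/N.\tag{6}$$
For $\alpha=0$ we keep only $\phi_0$ and the constant unit vector $\phi_1$. Then $H'=-I/N$ and $J$ has rank one.

These matrices act on the node or row index, and as the identity on $\mathbb R^d$. A family $(M_n)$ of $d\times d$ matrices is identified with the block-diagonal matrix $M$. We write $1_S$ for the projection onto the nodes of $S$.

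### B. One Node Given the Others

We begin with an exact computation in the spirit of the cavity method [15]. Let
$$\mathcal O_n=\sigma\big(z,\zeta,S,U^\pm,(V_m,D_m)_{m\ne n}\big),\qquad \ell_n'=\ell_n/(1-\kappa)<\delta .$$
By causality, the density of $V$ given $(z,D,U^\pm)$ is proportional to $\exp(-|\tilde U|^2/(2(1-\kappa)))$, with $\tilde U$ computed from (4). The vector $b_n=(H\tilde U)_n/(1-\kappa)+\ell_n'f_n$ is $\mathcal O_n$-measurable, because $f_n$ cancels. So is $V_n-\tilde U_n$. Given $\mathcal O_n$, the density of $(\tilde U_n,D_n)$ is therefore proportional to
$$\exp\Big(-\frac{|\tilde U_n|^2}{2(1-\kappa)}-\frac{|D_n|^2}2+\langle f_n,b_n\rangle-\frac{\ell_n'}2|f_n|^2\Big).\tag{7}$$

Introduce a virtual observation $o_n=\sqrt{\delta-\ell'_n}\,f_n+W_n$, with $W_n$ a fresh standard Gaussian vector. Put $x_n=b_n+\sqrt{\delta-\ell_n'}\,o_n$. Given $(\mathcal O_n,V_n,o_n)$, the density of $D_n$ is proportional to
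$$\exp\big(-|D_n|^2/2+\langle f_n,x_n\rangle-\delta|f_n|^2/2\big).$$
Its mean is a function $G_n=G_n(V_n,x_n)$, smooth in $x_n$. The Jacobian in $x_n$ is
$$\nabla G_n=\mathbb E[(D_n-G_n)f_n^\top\mid\mathcal O_n,V_n,o_n].$$

*Lemma 2:*

(a) $\mathbb E[\tilde U_n\mid\mathcal O_n]=(1-\kappa)\,\mathbb E[G_n\mid\mathcal O_n]$.

(b) $\mathbb E|G_n|^2\le\delta\mathcal E_n$.

(c) If $\Gamma$ is an $\mathcal O_n$-measurable lower triangular matrix with $\|\Gamma\|\le1$, then $\mathbb E\langle\Gamma,\nabla G_n\rangle\le2\sqrt\delta\,\mathcal E_n$.

*Proof:* In (7), $f_n$ depends on $(\tilde U_n,D_n)$ only through their sum. Given that sum, their conditional means are in the ratio $(1-\kappa):1$. This proves (a).

Let $\mathbb P_0$ be the law of $(z,\zeta,S,U^\pm,D,V,o_n)$ when $f_n$ is deleted from all receptions and from $o_n$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\tfrac12\big(\ell_n'+(\delta-\ell_n')\big)\mathcal E_n=\delta\mathcal E_n/2.\tag{8}$$
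Under $\mathbb P_0$, the vector $D_n$ is standard Gaussian and independent of $(\mathcal O_n,V_n,o_n)$. Their mutual information under $\mathbb P$ is thus at most (8), and (1) gives (b).

The $i$th entry of $\Gamma f_n$ involves only entries of $D_n$ before the $i$th. Hence $\exp(\sqrt\delta\,D_n^\top\Gamma f_n-\delta|\Gamma f_n|^2/2)$ has mean one under $\mathbb P_0$. Donsker–Varadhan and (8) give $\mathbb E\,D_n^\top\Gamma f_n\le\sqrt\delta\,\mathcal E_n$. Also $|\mathbb E\,G_n^\top\Gamma f_n|\le\sqrt\delta\,\mathcal E_n$ by (b). This proves (c). ∎

### C. Every Scheme Obeys a Linear Equation

Define $\Delta X=\mathbb E[X\mid\mathcal P,z]-\mathbb E[X\mid\mathcal P]$. This operator contracts $L^2$, annihilates $\mathcal P$-measurable variables, and commutes with $\mathcal P$-measurable factors. Put $\chi=F\Delta U$.

*Lemma 3:* There are $\mathcal P$-measurable matrices $\hat M_n$, with $\mathbb E\|\hat M_n\|_F^2\lesssim\mathcal E_n$, such that $\Lambda=(1-\kappa)F\hat MF^\top J$ satisfies
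$$\mathbb E|(I-\Lambda)\chi|^2\lesssim\epsilon\log N\,(T+\mathcal E).\tag{9}$$
Moreover, $\Lambda=\Lambda'+\Lambda''$ with $\Lambda'$ nilpotent and $\mathbb E\|\Lambda''\|_*\lesssim\epsilon\mathcal E$.

*Proof:* Write $X\approx Y$ when $\mathbb E|X-Y|^2$ is at most a constant times the right side of (9). If the vectors or matrices $X_n$ are independent of $S$, then
$$\mathbb E\Big|\sum_{n\notin S}X_n-\sum_{n\in S}(p_n^{-1}-1)X_n\Big|^2\le\epsilon^{-1}\sum_n\mathbb E|X_n|^2,\tag{10}$$
with the Frobenius norm for matrices. Indeed, the difference is $\sum_n(1-1_{n\in S}/p_n)X_n$.

*Step 1: smoothing.* Let $\omega=(z,U,D)$. By (5), $x_n=\delta f_n+(HU)_n+\xi_n$, where
$$\xi_n=-(H(Z^++Z^-))_n/\beta+\sqrt{\delta-\ell'_n}\,W_n .$$
This vector is $\mathcal N(0,(\delta-\ell_n)I)$ and is independent of $\omega$. For fixed $\omega$, apply (2) to
$$h(\xi)=G_n\big(V_n,\ \delta f_n+(HU)_n+\xi\big),\qquad\sigma^2=\delta-\ell_n\asymp\epsilon^6 .$$
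Call the affine coefficients $\bar h_n$ and $M_n$. They depend only on $\omega$. By Lemma 2(b), $\mathbb E\|h\|^2\le\epsilon^6\mathcal E_n$, and so $\mathbb E\|M_n\|_F^2\lesssim\mathcal E_n$.

Averaging over $W_n$ corresponds to $t=2\epsilon\ell_n$, for which $x\lesssim\epsilon^6\log N$. The average commutes with the gradient by Gaussian integration by parts. Therefore
$$\begin{aligned}\mathbb E\big|\mathbb E[G_n\mid\omega,Z^\pm]-\bar h_n\big|^2&\lesssim\epsilon\log N\,\mathcal E_n/N,\\ \mathbb E\big\|\mathbb E[\nabla G_n\mid\omega,Z^\pm]-M_n\big\|_F^2&\lesssim\epsilon^6\log N\,\mathcal E_n.\end{aligned}\tag{11}$$

Next take $t=\ell_n/\epsilon$, for which $x\lesssim\epsilon^4\log N$. Put
$$h_n^+=h_t(\beta(HZ^+)_n),\qquad M_n^-=\nabla h_t(\beta(HZ^-)_n).$$
Since $HU+\beta HZ^\pm=HU^\pm$, these are functions of $(V_n,D_n,U^+)$ and $(V_n,D_n,U^-)$, respectively. In particular, they are public for $n\in S$. By (2), $\mathbb E|h_n^+|^2\le\epsilon^6\mathcal E_n$ and
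$$\begin{aligned}\mathbb E|h_n^+-\bar h_n-\beta M_n(HZ^+)_n|^2&\lesssim\epsilon^3\log^2N\,\mathcal E_n/N,\\ \mathbb E\|M_n^--M_n\|_F^2&\lesssim\epsilon^4\log N\,\mathcal E_n.\end{aligned}\tag{12}$$

*Step 2: nodes outside $S$.* On the event $n\notin S$, the information $(\mathcal P,z)$ is contained in $\mathcal O_n$. Also $\Delta U=\Delta\tilde U$. Lemma 2(a), (11) and (12) give
$$\frac{F1_{S^c}\Delta U}{1-\kappa}=\Delta(F1_{S^c}G)\approx\Delta(F1_{S^c}h^+)-\beta\Delta(F1_{S^c}MHZ^+).$$
By (6) and (10), $F1_{S^c}h^+$ is within mean square $O(\epsilon^3\mathcal E)$ of a $\mathcal P$-measurable vector. The first term on the right is therefore negligible.

In the second term, $(S,M)$ is independent of $Z^+$. The contribution of $H'$ thus has mean square at most $\beta^2\|H'\|^2\,\mathbb E\|FM\|_F^2\lesssim\epsilon\mathcal E$. With $A=F1_{S^c}MF^\top$, we obtain
$$F1_{S^c}\Delta U\approx-(1-\kappa)\beta\,\Delta(AJFZ^+).\tag{13}$$

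*Step 3: making the coefficient public.* Define
$$\hat M_n=1_{n\notin S}\,\mathbb E[\nabla G_n\mid\mathcal P^-],\qquad\hat A=F\hat MF^\top .$$
By (11) and Jensen's inequality, $\mathbb E\|\hat M_n\|_F^2\lesssim\mathcal E_n$. For block-diagonal $X$, (6) gives
$$\|FXF^\top\|_F^2\lesssim\epsilon^{-2}N^{-1}\textstyle\sum_n\|X_n\|_F^2.$$
So by (12), replacing $M$ by $M^-$ changes $A$ by $O(\epsilon^2\log N\,\mathcal E)$ in mean square. By (10), the result is within mean square $O(\epsilon^{-5}\mathcal E/N)$ of a $\mathcal P^-$-measurable matrix. Together these bound $A-\mathbb E[A\mid\mathcal P^-]$. The difference $\mathbb E[A\mid\mathcal P^-]-\hat A$ is bounded by (11). In total,
$$\mathbb E\|A-\hat A\|_F^2\lesssim\epsilon^2\log N\,\mathcal E .$$
The pair $(A,\hat A)$ is independent of $Z^+$, so $\beta(A-\hat A)JFZ^+\approx0$. Since $U^+$ is public, $\beta\Delta Z^+=-\Delta U$. Hence (13) becomes $F1_{S^c}\Delta U\approx\Lambda\chi$.

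*Step 4: nodes in $S$.* For these nodes $V_n$ and $f_n$ are public. By (4), $F1_S\Delta U=-\Delta(F1_SY)$, where
$$Y_n=\theta_nz+\sum_mH_{nm}(1-1_{m\in S}/p_m)f_m,\qquad\sum_n\mathbb E|Y_n|^2\lesssim T+\epsilon^{-1}\log N\,\mathcal E.$$
Split $1_S$ into its mean $\mathrm{diag}(p)$ and a centered part. For the mean, $\|F\,\mathrm{diag}(p)\|^2\lesssim\epsilon^2+|F_{n_0}|^2\lesssim\epsilon^2$.

Given $\omega$, the centered part contributes linear and quadratic terms in the independent variables $1_{n\in S}-p_n$. There are no diagonal quadratic terms, since $H_{nn}=0$. Its second moment is therefore at most $2\sum_n|F_n|^2\mathbb E|Y_n|^2$. It follows that $F1_S\Delta U\approx0$, which proves (9).

*Step 5: triangularity.* By duality, the nuclear-norm distance from $\hat M_n$ to the strictly upper triangular matrices is the maximum of $\langle\Gamma,\hat M_n\rangle$ over lower triangular $\Gamma$ with $\|\Gamma\|\le1$. Choose a $\mathcal P^-$-measurable maximizer. Then $1_{n\notin S}\Gamma$ is $\mathcal O_n$-measurable, and Lemma 2(c) bounds the expected distance by $2\epsilon^3\mathcal E_n$.

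Let $\Lambda'$ result from replacing each $\hat M_n$ by a nearest strictly upper triangular matrix. Then $\Lambda'$ is strictly block triangular in the time index, hence nilpotent. Finally, $\mathbb E\|\Lambda-\Lambda'\|_*\lesssim\sum_n|F_n|^2\epsilon^3\mathcal E_n\lesssim\epsilon\mathcal E$. ∎

### D. Counting Amplified Dimensions

Define $\Phi(\Lambda)=\sum_i\log(1+\sigma_i(\Lambda)^3)$. Let $\Psi(m)=m$ if $\alpha>0$, and $\Psi(m)=d\log(1+m/d)$ if $\alpha=0$. The next lemma is a Cwikel-type estimate, proved by the method of Rumin and Frank [16].

*Lemma 4:* With $m=N^{-1}\sum_n\|\hat M_n\|_F^2$, we have $\Phi(\Lambda)\lesssim\Psi(m)$.

*Proof:* Let $\Pi$ be an orthogonal projection of rank $k$, and put $\Theta_n=(F_n\otimes I)^\top\Pi(F_n\otimes I)$. Let $F^s$ be $F$ with the rows $j\le s^2$ set to zero. If $e$ is a unit eigenvector of $\Theta_n$ with eigenvalue $\vartheta$, then
$$\sqrt\vartheta=|\Pi(F_n\otimes e)|\le O(\sqrt{s/N})+|\Pi(F_n^s\otimes e)|.$$
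Hence $N\vartheta^2\lesssim\int_0^\infty|\Pi(F_n^s\otimes e)|^2ds$. Summing over $e$ and $n$ gives
$$N\sum_n\|\Theta_n\|_F^2\lesssim\int_0^\infty\sum_{j>s^2}j^{-1/2}\operatorname{tr}\Pi_{jj}\,ds=k,$$
where $\Pi_{jj}$ is the $j$th diagonal block of $\Pi$.

For block-diagonal $Y\succeq0$ with $\|Y\|_F^2=Nm$, it follows that
$$\operatorname{tr}(\Pi FYF^\top)=\sum_n\operatorname{tr}(Y_n\Theta_n)\lesssim\sqrt{km}.$$
Thus $\sigma_k(FY^{1/2})^2\lesssim\sqrt{m/k}$. The singular value decomposition gives $\hat M=Y_1^{1/2}OY_2^{1/2}$, with $O$ orthogonal and $Y_1,Y_2$ of this form. Therefore $\sigma_{2k-1}(\Lambda)\lesssim\sqrt{m/k}$, and for a constant $C$,
$$\Phi(\Lambda)\le\int_0^{\operatorname{rank}\Lambda}\log\big(1+C(m/x)^{3/2}\big)\,dx .$$
This is $O(m)$. For $\alpha=0$ the rank is at most $d$, and the integral is $O(d\log(1+m/d))$. ∎

*Lemma 5:* Let $\Lambda=\Lambda'+\Lambda''$ with $\Lambda'$ nilpotent, and let $0<\tau\le10^{-4}$. The number $r$ of singular values of $I-\Lambda$ below $\tau$ satisfies
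$$r\lesssim\Phi(\Lambda)/\log(1/\tau)+\|\Lambda''\|_*/\tau.$$

*Proof:* Since $\sigma_{2i-1}(\Lambda')\le\sigma_i(\Lambda)+\sigma_i(\Lambda'')$, we have $\Phi(\Lambda')\lesssim\Phi(\Lambda)+\|\Lambda''\|_*$. The number $r_1$ of singular values of $\Lambda'$ above $\tau^{-1/4}$ is $O(\Phi(\Lambda')/\log(1/\tau))$.

Start with an $r$-dimensional space on which $|(I-\Lambda)x|\le\tau|x|$. After imposing at most $\|\Lambda''\|_*/\tau$ linear constraints, $y=(I-\Lambda')x$ satisfies $|y|\le2\tau|x|$. After $2r_1$ more, $|\Lambda'y|\le\tau^{-1/4}|y|$ and $|\Lambda'^2y|\le\tau^{-1/2}|y|$. On the remaining space, of dimension $r_2\ge r-\|\Lambda''\|_*/\tau-2r_1$,
$$|(I-\Lambda'^3)x|=|y+\Lambda'y+\Lambda'^2y|\le6\sqrt\tau\,|x|.$$
Now $\det(I-\Lambda'^3)=1$, $\sigma_i(I-\Lambda'^3)\le1+\sigma_i(\Lambda'^3)$, and $\sigma_{3i-2}(\Lambda'^3)\le\sigma_i(\Lambda')^3$. Hence
$$0=\sum_i\log\sigma_i(I-\Lambda'^3)\le r_2\log(6\sqrt\tau)+3\Phi(\Lambda'),$$
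which gives the claim. ∎

### E. Proof of Theorem 2(a)

Let $\Sigma=\operatorname{Cov}(z\mid\mathcal P)$. We show that
$$\mathbb E\operatorname{tr}(I-\Sigma)_+\lesssim\Psi(\mathcal E)/\log N+N^{-1/50}(T+\mathcal E).\tag{14}$$

Take $\tau=\epsilon^{1/4}$. Lemmas 3–5 and the concavity of $\Psi$ give
$$\mathbb E\,r\lesssim\Psi(\mathcal E)/\log N+\epsilon^{3/4}\mathcal E.$$
The vector $\chi$ lies within $|(I-\Lambda)\chi|/\tau$ of the span of the corresponding $r$ right singular vectors. That span is $\mathcal P$-measurable.

Let $\psi\in\mathbb R^T$ be the measurement part of $\sum_n\theta_n\Delta U_n/(1-\kappa)$. The first row of $F$ is $v^\top$, so $\psi$ is a fixed, bounded linear image of $\chi$. By (9), there is a $\mathcal P$-measurable orthogonal projection $\Pi$ on $\mathbb R^T$, of corank at most $r$, with
$$\mathbb E|\Pi\psi|^2\lesssim\sqrt\epsilon\,\log N\,(T+\mathcal E).$$

Given $(V,D,U^\pm,\zeta,S)$, the vector $z$ is Gaussian. The gradient of its log-density is $-z+\epsilon(\zeta-z)$ plus the measurement part of $\sum_n\theta_n\tilde U_n/(1-\kappa)$. Integrate by parts against $\tilde z=z-\mathbb E[z\mid\mathcal P]$, and then condition on $\mathcal P$. This yields
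$$(1+\epsilon)\Sigma=I+\mathbb E[\psi\tilde z^\top\mid\mathcal P].$$
Consequently
$$\mathbb E\|\Pi(I-\Sigma)\|_*\le\epsilon T+\big(T\,\mathbb E|\Pi\psi|^2\big)^{1/2}\lesssim N^{-1/50}(T+\mathcal E).$$
Since $0\preceq(I-\Sigma)_+\preceq I$, we have $\operatorname{tr}(I-\Sigma)_+\le r+\|\Pi(I-\Sigma)\|_*$. This proves (14).

Any estimate formed at $n_0$ is $\mathcal P$-measurable, so its error is at least $\mathbb E\operatorname{tr}\Sigma\ge T-\mathbb E\operatorname{tr}(I-\Sigma)_+$. Averaging over the seed and using the power constraint proves (a). ∎

### F. Proof of Theorem 2(b)

Write $n=n_0$. The score of the complete data $(z,V,D)$ for $\theta_n$ is $\langle z,U_n\rangle$, which has variance $T$. The Fisher information about $\theta_n$ at node $n$ is thus at most
$$\mathcal I_n=T-\mathbb E\operatorname{Var}\big(\langle z,U_n\rangle\mid V_n,D_n\big).$$
We must exclude the possibility that the network delivers this one number without delivering $z$. The argument adapts the two-party techniques of correlation shifting [10] and of combining the rectangle property with maximum entropy, used for Gaussian inner products in [17].

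*Lemma 6:* $\mathcal I_n\le\mathbb E\operatorname{tr}(I-\Sigma)_++O(\epsilon T)+\sqrt{2\delta T\mathcal E_n}$.

*Proof:* Let $X\in\mathbb R^T$ be the measurement part of $V_n$. Put
$$\gamma=\theta_n^2/(\theta_n^2+\epsilon)\lesssim\epsilon,\qquad X'=\gamma X+(1-\gamma)\theta_n\zeta.$$
Then $z$, $X'-\theta_nz$ and $X-X'$ are independent Gaussian vectors, with covariances $I$, $\gamma I$ and $(1-\gamma)I$.

With a fresh standard Gaussian $W'$, put
$$x'=\delta f_n+(HU^+)_n+\sqrt{\delta-(1+\beta^2)\ell_n}\,W' .$$
Thus $x'$ equals $\delta f_n+(HU)_n$ plus independent $\mathcal N(0,(\delta-\ell_n)I)$ noise. Let $\mathcal Q$ be generated by $X'$, $x'$, $D_n$ and the channel coordinates of $V_n$. Then $\mathcal Q\subset\sigma(\mathcal P,W')$.

Expand the joint density of $(z,X',V,D,x')$ as in (7). The variable $X$ appears only in the factor
$$\exp\Big(-\frac{|X-X'|^2}{2(1-\gamma)}+\langle f_n,x'\rangle-\frac\delta2|f_n|^2\Big),$$
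which depends only on $X$ and $\mathcal Q$. Hence $X$ and $z$ are independent given $\mathcal Q$.

Deleting $f_n$ as in (8) shows that the mutual information between $X-X'$ and $\mathcal Q$ is at most $\delta\mathcal E_n/2$. Let $\Sigma_X=\operatorname{Cov}(X\mid\mathcal Q)$. By (1), the inequality $t-1-\log t\ge(1-t)_+^2/2$, and Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}(I-\Sigma_X)_+\le\gamma T+\sqrt{2\delta T\mathcal E_n}.$$

Now $\langle z,U_n\rangle=\langle z,X\rangle-\theta_n|z|^2$. Given $\mathcal Q$, the inner product of the centered versions of $z$ and $X$ is orthogonal to all functions of $z$ alone and of $X$ alone. Also $(V_n,D_n)$ is determined by $(\mathcal Q,X)$. Therefore
$$T-\mathcal I_n\ge\mathbb E\operatorname{tr}\big(\operatorname{Cov}(z\mid\mathcal Q)\,\Sigma_X\big)\ge\mathbb E\operatorname{tr}(\Sigma\Sigma_X).$$
Finally, $\operatorname{tr}(\Sigma\Sigma_X)\ge T-\operatorname{tr}(I-\Sigma)_+-\operatorname{tr}(I-\Sigma_X)_+$. ∎

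By (14), Lemma 6 and the trivial bound $\mathcal I_n\le T$, the average of $\mathcal I_n$ over $n\le N/2$ and over the seed is $O(\eta T)$ for every $v$.

Draw $v(n)$, for $n\le N/2$, independently from a smooth density on $[0.9,1.1]/\sqrt N$ that vanishes at the endpoints and has Fisher information $O(N)$. Give the remaining entries the common positive value that makes $|v|=1$. Then $v\in\mathcal V$.

The derivatives of those remaining entries with respect to $v(n)$ are $O(1/N)$. The score for $v(n)$ is thus $\sqrt{2\lambda}\langle z,U_n\rangle$ plus a term of second moment $O(T/N)$. The van Trees inequality [18] bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the expected data information. It gives
$$\mathbb E\big(|\hat v(n)|-v(n)\big)^2\gtrsim\frac1{N+\mathbb E\,\mathcal I_n+T/N}.$$
Since $v$ has positive entries, $\min_\pm|\hat v\pm v|^2\ge\sum_n(|\hat v(n)|-v(n))^2$. Summing over $n\le N/2$ and applying Jensen's inequality proves (b). ∎

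### G. The Resource Tradeoff

*Theorem 3:* Let $P\ge1/N$. For $0\le\alpha\le2$ and $B\ge\lceil\log_4N\rceil$,
$$\frac{K(P,B)}{K_{\rm cen}}\asymp\max\Big\{1,\frac{\log N}{NP}\Big\},$$
and the lower bound holds for every $B$. For $\alpha=0$ and every $B\ge1$,
$$\frac{K(P,B)}{K_{\rm cen}}\asymp\max\Big\{1,\frac{\log N}{B\log(1+NP/B)}\Big\}.$$

*Proof:* The upper bounds are Theorem 1. Theorem 2(b) gives $K\gtrsim K_{\rm cen}/\eta$, and $\eta\lesssim\min\{1,NP/\log N\}$ for $NP\ge1$. This proves the first claim.

For $\alpha=0$, note that $Q\ge\log(1+NP)\ge\log2$. If $NP\le N^{1/100}$, then $\eta\lesssim Q/\log N$. Otherwise $Q\gtrsim\log N$, and the bound $\eta\le1$ suffices. ∎

In particular, an equal-gain network with power $O(\log N/N)$ needs $\Omega(\log N)$ bands to come within a constant factor of $K_{\rm cen}$. With a bounded number of bands, it needs power $N^{-1+\Omega(1)}$.

## V. CONCLUSION

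For a fixed, delocalized rank-one subspace and an equal-phase Gaussian grid with path-loss exponent at most two, estimation at the centralized rate costs total power $\Theta(\log N/N)$. Linear amplification on a single timescale attains this order. Nonlinear coding, longer blocks and additional bandwidth cannot improve it.

The constants in the converse are not optimized, and its error term decays slowly, so the result is a scaling law. It does not cover random phases, path-loss exponents above two, or higher-dimensional subspaces. The optimal bandwidth is determined here only for equal gains.
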